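\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hg}{\widehat{g}}

\begin{document}

\title[Iterated reflected maxmin copulas]{Iterated reflected maxmin copulas: a short proof of the limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc, and Omladi\v{c} \cite{KKMO} showed that the iterates of the bivariate reflected maxmin transformation (RMM for short) converge for every starting copula. They found the limit, and proved that the infinite product in it is nonzero whenever its first factor is positive. (1) We prove their theorem, under the original conditions on the generators, from one telescoping identity and Bernoulli's inequality. The only property of copulas that we use is the continuity of the starting one. (2) When the starting copula is the product copula, the same identity bounds the error after $n$ steps by $1/(n+1)$, whatever the generators. (3) We also derive their formula for the multivariate RMM copula by taking complements of events.
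\end{abstract}

\keywords{Copula; shock models; maxmin copulas; reflected maxmin copulas; iteration; infinite products}
\subjclass[2020]{Primary: 60E05; Secondary: 62H05, 40A20}

\maketitle

\section{Introduction}

By Sklar's theorem \cite{Skla}, the dependence within a random vector can be separated from its marginals and recorded in a copula; see the monographs \cite{Nels,DuSe}. Some of the best known families of copulas describe systems whose components are exposed to a common shock.

Such models go back to Marshall and Olkin \cite{MaOl} and Marshall \cite{Mars}, and a general framework is given in \cite{DuGiMa}. Omladi\v{c} and Ru\v{z}i\'{c} \cite{OmRu} let a systemic shock $Z$ help one component and harm the other:
\[
  (Y_1,Y_2)=(\max(X_1,Z),\min(X_2,Z)).
\]
For independent $X_1,X_2,Z$ this leads to the \emph{maxmin copulas} (MM for short). Durante, Omladi\v{c}, Ora\v{z}em, and Ru\v{z}i\'{c} \cite{DOOR} allowed $(X_1,X_2)$ to have an arbitrary copula. The model then becomes a transformation of copulas, and they asked about the limit of its iterates. Ko\v{s}ir and Omladi\v{c} \cite{KoOm} observed that flipping one variable makes the formulas symmetric, and called the result a \emph{reflected maxmin copula}.

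Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc, and Omladi\v{c} used this reflection to answer the question. Their main theorem \cite[Theorem 8]{KKMO} gives the limit of the RMM iteration on each of four rectangles of the unit square. Most of the work is in showing that an infinite product appearing in the limit does not diverge to zero. Their argument, the only one we know of in the literature, rests on the fact that all the iterates are copulas, which comes from \cite[Theorem 2.7]{DOOR}. Positivity is first obtained near the upper right vertex of the relevant rectangle, from the Fr\'echet--Hoeffding bound in one case and from the continuity of the limit copula in the other. It is then carried to the remaining points by turning the product into a series and shifting the index.

Our proof, given in Lemma \ref{lem:orbit} and Theorem \ref{thm:main}, needs none of these steps. The factors of the product have the form $1-a_kb_k$, where $1+a_k=u_{k+1}/u_k$ for a nondecreasing sequence $u_k$ in $(0,1]$. If the first factor is positive, then every factor is at least a fixed power of $u_k/u_{k+1}$, and this lower bound telescopes. The same identity determines the limit of $u_k$, with no appeal to continuity of the generators.

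We keep from \cite{KKMO} the starting point, namely the product formula for the iterates and the monotonicity of $u_k$; both are verified below. The transformation has the product form studied by Liebscher \cite{Lieb}. For finite products of that form, telescoping quotients of successive compositions were used by Arbel, Crispino, and Girard \cite[Section 2.4]{ArCrGi} to ensure uniform marginals. Here they serve to bound an infinite product from below.

Section \ref{sec:rmm} contains the definitions. In Section \ref{sec:iteration} we prove the limit theorem, translate it to MM copulas, and give an error bound for the iteration started at the product copula. Section \ref{sec:multi}, which is independent of Section \ref{sec:iteration}, gives a short proof of the second main result of \cite{KKMO}, the formula for the multivariate RMM copula.

\section{The reflected maxmin transformation}\label{sec:rmm}

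We write $x_+=\max\{0,x\}$ and $x\vee y=\max\{x,y\}$. For $f\colon[0,1]\to\mathbb{R}$ put $\hf(u)=u+f(u)$ and, if $u>0$, $f^*(u)=f(u)/u$. We call $f$ a \emph{generator} if it satisfies the conditions of \cite{KoOm,KKMO}:
\begin{description}
  \item[(G1)] $f(0)=f(1)=0$;
  \item[(G2)] $\hf$ is nondecreasing on $[0,1]$;
  \item[(G3)] $f^*$ is nonincreasing on $(0,1]$.
\end{description}
Since $f^*(1)=0$ and $\hf(1)=1$, these conditions give
\begin{equation}\label{eq:basic}
  f^*(u)\geqslant0\quad\mbox{and}\quad u\leqslant\hf(u)\leqslant1\qquad\mbox{for }u\in(0,1].
\end{equation}

Fix two generators $f$ and $g$. The \emph{RMM transformation} $R$ sends a function $D$ on $[0,1]^2$ to the function that is zero for $uv=0$ and is otherwise given by
\begin{equation}\label{eq:R}
  RD(u,v)=uv\,\frac{D(\hf(u),\hg(v))}{\hf(u)\,\hg(v)}\,\bigl(1-f^*(u)g^*(v)\bigr)_+ .
\end{equation}
In \cite{KKMO} this transformation is denoted by $T_{f,g}^{\,\sigma}$. It is applied there to $D=C^\sigma$, where $C^\sigma(u,v)=u-C(u,1-v)$ is the flip of a copula $C$, and is again a copula. The limit of the iterates will be expressed through
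\[
  \alpha=\inf\{t\in(0,1]:f(t)=0\},\qquad \beta=\inf\{t\in(0,1]:g(t)=0\}.
\]
By \textbf{(G3)} and \eqref{eq:basic}, $f$ vanishes on $(\alpha,1]$ and $g$ vanishes on $(\beta,1]$.

This is all that the limit theorem requires. For later use we recall the link with MM copulas. Their generating functions are exactly the pairs $\phi(u)=\hf(u)$, $\psi(v)=1-\hg(1-v)$ with $f,g$ generators \cite[Lemmas 1 and 2]{KoOm}. The \emph{MM transformation} of \cite{DOOR} is
\[
  TC(u,v)=u-\bigl(\phi(u)-C(\phi(u),\psi(v))\bigr)\bigl(\phi^*(u)-\psi_*(v)\bigr)_+,
\]
where $\phi^*(u)=u/\hf(u)$ and $\psi_*(1-v)=1-v/\hg(v)$, with $0/0$ read as $0$. For $u,v>0$ we have
\begin{equation}\label{eq:quot}
  \frac{u}{\hf(u)}+\frac{v}{\hg(v)}-1=\frac{uv-f(u)g(v)}{\hf(u)\,\hg(v)}.
\end{equation}
The left-hand side is $\phi^*(u)-\psi_*(1-v)$, so every copula $C$ satisfies
\begin{equation}\label{eq:flip}
  (TC)^\sigma=R(C^\sigma),
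\end{equation}
both sides being zero for $uv=0$.

\section{Iterating the reflected maxmin transformation}\label{sec:iteration}

The iterates $R^nD$, $n\geqslant1$, vanish for $uv=0$. So we fix $u,v\in(0,1]$ and put $u_0=u$, $v_0=v$, and
\[
  u_{k+1}=\hf(u_k),\qquad v_{k+1}=\hg(v_k),\qquad a_k=f^*(u_k),\qquad b_k=g^*(v_k).
\]
By \eqref{eq:basic} the sequences $u_k,v_k$ are nondecreasing in $(0,1]$, and $a_k,b_k\geqslant0$. By \textbf{(G3)} the sequences $a_k,b_k$ are nonincreasing. Writing $R^{n+1}D=R^n(RD)$ and using \eqref{eq:R} at the point $(u_n,v_n)$, we get by induction
\begin{equation}\label{eq:iterate}
  R^nD(u,v)=uv\,\frac{D(u_n,v_n)}{u_nv_n}\,P_n,\qquad\mbox{where}\quad P_n=\prod_{k=0}^{n-1}(1-a_kb_k)_+ .
\end{equation}
Both the orbit and the product are controlled by the identity
\begin{equation}\label{eq:key}
  1+a_k=\frac{u_{k+1}}{u_k}.
\end{equation}

\begin{lemma}\label{lem:orbit}
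  The sequence $u_k$ converges to $u\vee\alpha$, and $f(u\vee\alpha)=0$. Likewise, $v_k$ converges to $v\vee\beta$, and $g(v\vee\beta)=0$.
\end{lemma}

\begin{proof}
Let $w=\lim u_k>0$. Then $0\leqslant f^*(w)\leqslant a_k$ by \textbf{(G3)}, and $a_k\to0$ by \eqref{eq:key}. Hence $f(w)=0$ and $w\geqslant u\vee\alpha$. If there were a $t$ with $u\vee\alpha<t<w$, then $\hf(t)=t$, and \textbf{(G2)} would give $u_k\leqslant t$ for all $k$, contradicting $u_k\to w$. The same argument applies to $v_k$.
\end{proof}

In particular, $[\alpha,1]$ is the largest interval ending at $1$ on which $f$ vanishes, and similarly for $\beta$ and $g$. So $\alpha$ and $\beta$ are the numbers used in \cite{KKMO}.

\begin{theorem}[{\cite[Theorem 8]{KKMO}}]\label{thm:main}
  Let $f,g$ be generators and let $D$ be a copula, or any continuous function on $[0,1]^2$. Then $\overline{D}=\lim_{n\to\infty}R^nD$ exists at every point of $[0,1]^2$. It is zero for $uv=0$, while for $u,v>0$ the value $\overline{D}(u,v)$ equals
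  \begin{description}
    \setlength\itemsep{.4em}
    \item[(a)] $D(u,v)$, if $u\geqslant\alpha$ and $v\geqslant\beta$;
    \item[(b)] $\dfrac{v}{\beta}\,D(u,\beta)$, if $u\geqslant\alpha$ and $v\leqslant\beta$;
    \item[(c)] $\dfrac{u}{\alpha}\,D(\alpha,v)$, if $u\leqslant\alpha$ and $v\geqslant\beta$;
    \item[(d)] zero, if $u\leqslant\alpha$, $v\leqslant\beta$, and $f(u)g(v)\geqslant uv$;
    \item[(e)] $\displaystyle uv\,\frac{D(\alpha,\beta)}{\alpha\beta}\prod_{k=0}^{\infty}\bigl(1-f^*(u_k)g^*(v_k)\bigr)$, if $u\leqslant\alpha$, $v\leqslant\beta$, and $f(u)g(v)<uv$.
  \end{description}
  In case {\rm\bf(e)} all the factors of the infinite product are positive, and it converges to a positive number.
\end{theorem}

\begin{proof}
The sequence $P_n$ is nonincreasing and has a limit $P\geqslant0$. By \eqref{eq:iterate}, Lemma \ref{lem:orbit}, and the continuity of $D$,
\[
  \overline{D}(u,v)=uv\,\frac{D(u\vee\alpha,\,v\vee\beta)}{(u\vee\alpha)(v\vee\beta)}\,P .
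\]
Recall that $0\leqslant a_kb_k\leqslant a_0b_0=f(u)g(v)/(uv)$. If $u\geqslant\alpha$ or $v\geqslant\beta$, then $a_0b_0=0$ by Lemma \ref{lem:orbit}, so $P=1$; this gives \textbf{(a)}--\textbf{(c)}. If $a_0b_0\geqslant1$, then $P=0$, which gives \textbf{(d)}.

If $a_0b_0<1$, then every $1-a_kb_k$ is positive, which gives the formula in \textbf{(e)}. Choose a positive integer $m\geqslant b_0/(1-a_0b_0)$. By Bernoulli's inequality and \eqref{eq:key},
\[
  \frac{1}{1-a_kb_k}=1+\frac{b_k}{1-a_kb_k}\,a_k\leqslant1+ma_k\leqslant(1+a_k)^m=\left(\frac{u_{k+1}}{u_k}\right)^{m}.
\]
Multiplying over $k<n$ we obtain $P_n\geqslant(u/u_n)^m\geqslant u^m$. Therefore $P\geqslant u^m>0$.
\end{proof}

\textbf{Remark.} In \cite[Theorem 8]{KKMO} the four rectangles are named by compass directions. With $u$ on the horizontal axis, the labels NW and SE there should be exchanged. The inequalities above are those under which the formulas are derived in \cite[Lemma 7]{KKMO}.

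\medskip

If $\alpha=\beta=1$, then cases \textbf{(d)} and \textbf{(e)} cover $(0,1]^2$, so the limit is the same for all copulas $D$; this is \cite[Corollary 9]{KKMO}. The answer to the question of \cite{DOOR}, written out rectangle by rectangle in \cite[Theorem 10]{KKMO}, follows by the same flip as in that paper.

\begin{corollary}\label{cor:mm}
  Let $f,g$ be generators, $C$ a copula, and $D=C^\sigma$. Then $\lim_{n\to\infty}T^nC(u,v)=u-\overline{D}(u,1-v)$ for all $u,v\in[0,1]$.
\end{corollary}

\begin{proof}
The computation giving \eqref{eq:flip} is purely algebraic and applies to each $T^nC$ in place of $C$. Hence $(T^nC)^\sigma=R^nD$, that is, $T^nC(u,v)=u-R^nD(u,1-v)$. Now apply Theorem \ref{thm:main}.
\end{proof}

Written additively, identity \eqref{eq:key} also tells how fast the product converges. We state this for the product copula $\Pi(u,v)=uv$, for which \eqref{eq:iterate} reads $R^n\Pi(u,v)=uvP_n$.

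\begin{corollary}\label{cor:rate}
  For all generators $f,g$, all $n\geqslant0$, and all $u,v\in[0,1]$,
  \[
    0\leqslant R^n\Pi(u,v)-\overline{\Pi}(u,v)\leqslant\frac{(1-u)(1-v)}{n+1}.
  \]
\end{corollary}

\begin{proof}
We may assume $u,v>0$. By \eqref{eq:key} we have $ua_k\leqslant u_{k+1}-u_k$, so $u\sum_k a_k\leqslant1-u$, and likewise $v\sum_k b_k\leqslant1-v$. As $a_k$ is nonincreasing, $(n+1)ua_n\leqslant1-u$. Finally, $P_k-P_{k+1}=P_k\min\{1,a_kb_k\}\leqslant a_kb_k$, so
\[
  0\leqslant uv(P_n-P)\leqslant ua_n\cdot v\sum_{k\geqslant n}b_k\leqslant\frac{(1-u)(1-v)}{n+1}.\qedhere
\]
\end{proof}

\section{Multivariate reflected maxmin copulas: a direct derivation}\label{sec:multi}

Let $1\leqslant p<d$, let $J=\{1,\ldots,p\}$ index the maxima, and let $S=\{p+1,\ldots,d\}$ index the minima. Given generators $f_1,\ldots,f_d$, put $q_i(t)=t/\hf_i(t)$ for $t>0$, $q_i(0)=0$, and
\begin{align*}
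  \phi_j(t)&=\hf_j(t), & \phi_j^*(t)&=q_j(t) &&(j\in J),\\
  \phi_k(t)&=1-\hf_k(1-t), & \phi_k^*(t)&=1-q_k(1-t) &&(k\in S).
\end{align*}
The multivariate MM copula associated with a $d$-copula $C$ is defined in \cite[(4.4)]{DOOR} by
\begin{equation}\label{eq:multiMM}
  H(\bu)=\sum_{K\subseteq S}C(\mathbf{x}^K)\Bigl(\min_{i\in J\cup K}\phi_i^*(u_i)-\max_{k\in S\setminus K}\phi_k^*(u_k)\Bigr)_+ .
\end{equation}
Here $x_i^K=1$ for $i\in K$ and $x_i^K=\phi_i(u_i)$ otherwise, and an empty maximum is $0$. The flip of a function $F$ in its $k$th variable is
\[
  F(\ldots,1,\ldots)-F(\ldots,1-u_k,\ldots),
\]
and $F^\sigma$ now denotes the result of flipping all the variables indexed by $S$.

In \cite[Sections 5 and 6]{KKMO} the function $H^\sigma$ is computed by flipping each term of \eqref{eq:multiMM}, one variable at a time. We first write the whole sum as the probability of one event, which is the shock model of \cite{DOOR} on a uniform scale. A flip then amounts to taking a complement. What remains is the standard fact that the survival function of a minimum of independent variables factorizes, which is used for RMM copulas with independent shocks in \cite[Section 3.4]{DKOS}.

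\begin{theorem}[{\cite[Theorem 14]{KKMO}}]\label{thm:multi}
  For every $d$-copula $C$, all generators $f_1,\ldots,f_d$, and all $\bu\in(0,1]^d$,
  \[
    H^\sigma(\bu)=C^\sigma\bigl(\hf_1(u_1),\ldots,\hf_d(u_d)\bigr)
    \left(\min_{j\in J,\,k\in S}\frac{u_ju_k-f_j(u_j)f_k(u_k)}{\hf_j(u_j)\,\hf_k(u_k)}\right)_+ .
  \]
\end{theorem}

Putting the fractions over the common denominator $\prod_i\hf_i(u_i)$ gives the form stated in \cite{KKMO}.

\begin{proof}
Let $(U_1,\ldots,U_d)$ have distribution function $C$, and let $Z$ be independent of it and uniform on $[0,1]$. Define
\begin{align*}
  A_j(t)&=\{U_j\leqslant\phi_j(t)\}\cap\{Z\leqslant\phi_j^*(t)\} &&(j\in J),\\
  A_k(t)&=\{U_k\leqslant\phi_k(t)\}\cup\{Z\leqslant\phi_k^*(t)\} &&(k\in S).
\end{align*}
Split the event $\bigcap_iA_i(u_i)$ according to the set $K$ of those $k\in S$ for which $Z\leqslant\phi_k^*(u_k)$. By independence, the probabilities of the pieces are the terms of \eqref{eq:multiMM}. So $H(\bu)=\mathbb{P}\bigl(\bigcap_iA_i(u_i)\bigr)$.

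For $k\in S$ the event $A_k(1)$ is certain. Hence the flip in the $k$th variable replaces $A_k(u_k)$ in this intersection by the complement of $A_k(1-u_k)$, that is, by
\[
  \{U_k>1-\hf_k(u_k)\}\cap\{Z>1-q_k(u_k)\}.
\]
Thus $H^\sigma(\bu)$ is the probability of the intersection of the two independent events
\begin{gather*}
  \bigl\{U_j\leqslant\hf_j(u_j)\ \mbox{and}\ U_k>1-\hf_k(u_k)\ \mbox{for all}\ j\in J,\ k\in S\bigr\},\\
  \bigl\{1-q_k(u_k)<Z\leqslant q_j(u_j)\ \mbox{for all}\ j\in J,\ k\in S\bigr\}.
\end{gather*}
By the same rule for flips, applied to $C$, the first has probability $C^\sigma(\hf_1(u_1),\ldots,\hf_d(u_d))$. The second has probability
\[
  \Bigl(\min_{j\in J,\,k\in S}\bigl(q_j(u_j)+q_k(u_k)-1\bigr)\Bigr)_+,
\]
and \eqref{eq:quot} completes the proof.
\end{proof}

\end{document}
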